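# Worst-Case Optimality of Single-Scenario Facets for Monotone Stochastic Mixed-Integer Programs with Binary First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract** Convexifying each scenario separately gives a relaxation of the extensive form of a stochastic mixed-integer program (SMIP). We ask how large a linear formulation must be to do better in the worst case. We assume that the first stage is binary and that feasibility is monotone in it. Fix a finite library of deterministic problems with arbitrary mixed-integer recourse, and consider all SMIPs whose scenarios are library problems placed on subsets of the first-stage variables. Let $L$ be the number of scenarios. We prove that formulations of size $\exp(L^{o(1)})$, chosen independently of the scenario probabilities, achieve a multiplicative or additive guarantee on this class if and only if the single-scenario facets do. When every binary decision is feasible, the lower bound survives branching on first-stage variables. For constraint satisfaction, the proof raises the general Sherali–Adams lower bound of Ghosh and Tulsiani from $\Omega(\log n/\log\log n)$ to $n^{\Omega(1)}$ levels.

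**Keywords** stochastic programming · single-scenario facets · extended formulations · Sherali–Adams hierarchy

## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) fixes a first-stage decision, observes one of finitely many scenarios, and then pays for a recourse action. Its extensive form consists of deterministic problems, one per scenario, that share the first-stage variables. The most direct use of polyhedral knowledge about these problems is to replace each of them by its convex hull. We call the result the *single-scenario relaxation*.

Much of the literature aims at this relaxation. Its value is the dual decomposition bound of Carøe and Schultz [6], which Lagrangian cuts also attain [9]. Bodur et al. [5] and Bansal et al. [2] strengthen formulations one scenario at a time. Dey et al. [11] bound the gap of such cuts for packing and covering programs, and Dey et al. [12] analyze dual decomposition on random packing instances. Cifuentes et al. [10] close the gap for binary linking variables, using up to exponentially many multipliers.

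Mildebrath et al. [21] and Karagoz et al. [17] study when single-scenario facets remain facets of the extensive form. The latter show that this always happens under simple recourse, and they note that the extensive form can have further facets. Such results say that single-scenario facets cannot be omitted from an exact description. They leave open how much can be gained from the other facets. We show that, for a binary first stage with monotone feasibility, it takes $\exp(L^{\Omega(1)})$ inequalities to gain anything in the worst case, even with auxiliary variables. Here $L$ is the number of scenarios.

The closest earlier work concerns constraint satisfaction problems (CSPs), where the analogue of the single-scenario relaxation is the *basic linear program*. Ghosh and Tulsiani [13] show that its gap persists for $\Omega(\log n/\log\log n)$ Sherali–Adams levels on $n$ variables. Through the results of Chan et al. [7] and Kothari et al. [18], this gives quasi-polynomial lower bounds on formulations when every assignment is feasible. Bounds of the form $\exp(n^{\Omega(1)})$ are known for particular problems, such as maximum cut [8, 18]. For hard constraints, Bazzi et al. [4] prove formulation lower bounds for vertex cover. Kumar et al. [19] show that the basic linear program is optimal for monotone packing and covering CSPs, assuming the Unique Games Conjecture. Our results are unconditional.

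Our contributions, all for a binary first stage, are:

1. For every SMIP with monotone feasibility, we construct SMIPs from copies of its scenarios on which its single-scenario gap persists, up to $\varepsilon$, against all formulations of size $\exp(L^\delta)$ that do not depend on the probabilities. The exponent $\delta>0$ depends on the SMIP and on $\varepsilon$.
2. We deduce that, for any finite library of such scenarios, single-scenario facets have the best worst-case guarantee among these formulations of size $\exp(L^{o(1)})$.
3. When all binary decisions are feasible, we extend the lower bound to branch-and-bound on the first-stage variables.
4. We extend the theorem of Ghosh and Tulsiani to $n^\delta$ levels.

## 2 Limits on Improving the Single-Scenario Relaxation

We write $[m]=\{1,\dots,m\}$, and $x_I$ for the subvector of $x$ indexed by $I$. Logarithms are natural. The girth of a graph is the length of its shortest cycle. A function on $\{0,1\}^n$ has the expansion $\psi=\sum_{U\subseteq[n]}\hat\psi(U)\chi_U$, where $\chi_U(\xi)=(-1)^{\sum_{i\in U}\xi_i}$. The lemmas are proved in the Appendix, which also contains the examples.

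Let $V$ index the first-stage variables, and let $\Omega$ be a finite set of scenarios. Scenario $\omega$ involves a nonempty tuple $I^\omega$ of distinct indices, and every index occurs in some tuple. Its deterministic problem has the feasible set

$$S^\omega=\{(x,y)\mid T^\omega x+W^\omega y\ge h^\omega,\ x\in\{0,1\}^{I^\omega},\ y\ge0,\ \text{specified entries of } y \text{ integer}\}$$

and the objective $c^\omega x+q^\omega y$. We assume that these data are rational, that $S^\omega\neq\varnothing$, and that the objective is bounded below on $S^\omega$. For a probability distribution $p$ on $\Omega$, the extensive form is

$$\min\ g_p:=\sum_{\omega\in\Omega}p_\omega\,(c^\omega x_{I^\omega}+q^\omega y^\omega)\quad\text{s.t.}\quad (x_{I^\omega},y^\omega)\in S^\omega,\ \ \forall\omega\in\Omega. \tag{1}$$

The model of [17] with a binary first stage is the case $I^\omega=V$, with the first-stage constraints and costs repeated in every scenario.

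Let $P$ be the convex hull of the feasible set of (1). The single-scenario relaxation $R$ is obtained by replacing each $S^\omega$ by $P^\omega=\operatorname{conv}(S^\omega)$. Let $X^\omega=\operatorname{proj}_x(S^\omega)$, and let $\varphi^\omega(x)$ be the least cost in scenario $\omega$ given $x\in X^\omega$. By Meyer's theorem [20], these convex hulls are polyhedra and these minima are attained. We put $\varphi^\omega=0$ outside $X^\omega$. Let $k=\max_\omega|I^\omega|$, and let $\Gamma\ge1$ bound every $|\varphi^\omega|$.

**Definition 1** SMIP (1) is *monotone* if every binary $x'\le x\in X^\omega$ lies in $X^\omega$, for all $\omega$. It is *free* if $X^\omega=\{0,1\}^{I^\omega}$ for all $\omega$.

Free programs are those with relatively complete recourse and no first-stage constraints. Monotonicity also permits packing constraints. After complementing variables, it permits models in which opening more capacity never destroys feasibility. It places no condition on the costs.

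**Definition 2** A *formulation of size $s$* is a polyhedron $Q\supseteq P$ that is the projection of a system of $s$ linear inequalities and any number of linear equations. We write $z_Q(p)=\inf_Q g_p$.

Thus $z_P(p)$ is the optimal value and $z_R(p)$ is the single-scenario bound. A formulation may depend on all data except $p$. This exception is needed, because for one fixed $p$ the inequality $g_p\ge z_P(p)$ closes the gap.

Writing points of $P^\omega$ as convex combinations of points of $S^\omega$ gives

$$z_R(p)=\min\Big\{\sum_\omega p_\omega\,\mathbb E_{\lambda^\omega}\varphi^\omega\ \Big|\ \bar x\in[0,1]^V,\ \lambda^\omega\text{ a distribution on }X^\omega\text{ with mean }\bar x_{I^\omega}\Big\}. \tag{2}$$

The feasible set of (2) is a rational polytope, so (2) has a rational optimal solution.

**Definition 3** A *replica* of (1) is an SMIP in which each first-stage variable is a copy of some $i\in V$, and each scenario $\sigma$ is a copy of some $\omega\in\Omega$. The copy $\sigma$ has the deterministic problem of $\omega$, and each entry of $I^\sigma$ is a copy of the corresponding entry of $I^\omega$. A distribution $p'$ *lies over* $p$ if the copies of each $\omega$ have total probability $p_\omega$.

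A replica has the same single-scenario polyhedra as (1). Only the way in which scenarios share variables changes. Its *incidence graph* joins $\sigma$ to each variable in $I^\sigma$. Lemma 1 supplies a sparse replica that nearly retains the gap. Random constructions of this kind are standard (see [13]).

**Lemma 1** *Let (1) be monotone, let $p$ be a distribution, and let $\varepsilon>0$. There are $D\in\mathbb N$ and $c_0>0$ such that, for all large $N$, some replica with $N$ copies of each variable and $DN$ copies of each scenario has the following properties.*

1. *Each copy of $i\in I^\omega$ occurs in exactly $D$ copies of $\omega$.*
2. *Under $\bar p_\sigma=p_\omega/(DN)$, its optimal value is at least $z_P(p)-\varepsilon$ and its single-scenario bound is $z_R(p)$.*
3. *After deleting at most $\sqrt N$ scenarios, called exceptional, its incidence graph has girth greater than $c_0\log N$.*

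**Definition 4** A *local family of degree $d$* assigns a distribution $\mu_J$ on $\{0,1\}^J$ to every set $J$ of at most $d$ variables, so that $\mu_J$ is the marginal of $\mu_{J'}$ whenever $J\subseteq J'$.

Lemma 3 is the central step. It turns any rational solution of (2) into a local family of polynomial degree. We encode the solution by permutations, as in the graph covers of Vontobel and Koetter [23], and then round locally defined Gaussian vectors. This rounding, and the kernel in Lemma 2, follow Charikar et al. [8]. Our proof of Lemma 2 uses girth alone.

**Lemma 2** *Let $G$ have girth greater than $2\ell+2$, where $\ell\ge1$, and let $0<\rho<1$. Put $K(u,v)=\rho^{\operatorname{dist}(u,v)}$ if $\operatorname{dist}(u,v)\le\ell$, and $K(u,v)=0$ otherwise. If $2t^2(\ell+1)\rho^{\ell+1}<1-\rho^2$, then every principal submatrix of $K$ of order at most $t$ is positive definite.*

**Lemma 3** *In the setting of Lemma 1, let $(\bar x,\lambda)$ be a rational feasible solution of (2), and let $0<\gamma<1$. There is $\delta_0\in(0,1)$ such that, for all large $N$, the variables of the replica carry a local family of degree at least $N^{\delta_0}$ with the following properties.*

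1. *For each nonexceptional copy $\sigma$ of $\omega$, the total variation distance between $\mu_{I^\sigma}$ and $\lambda^\omega$ is at most $\gamma$.*
2. *No point has probability greater than $(1-\gamma/(4k))^{|J|}$ under $\mu_J$.*

A local family of degree $2r$ on $[n]$ defines a linear functional $\tilde{\mathbb E}$ on functions of $\xi\in\{0,1\}^n$. Put $\tilde{\mathbb E}\chi_U=\mathbb E_{\mu_U}\chi_U$ for $|U|\le2r$, and $\tilde{\mathbb E}\chi_U=0$ otherwise. On functions of $\xi_J$ with $|J|\le2r$, it equals the expectation under $\mu_J$.

Let $M=n^{16}$. For $a\in[M]^n$ and a table $B\in\{0,1\}^{n\times M}$, write $B[a]=(B_{v,a_v})_{v\in[n]}$. With $a$ and $B$ independent and uniform, define, for any function $F(a,B)$,

$$\bar F(\xi)=\mathbb E\big[F(a,B)\mid B[a]=\xi\big],\qquad \Phi(F)=\tilde{\mathbb E}\bar F.$$

Lemma 4 is a variant of the lifting theorem of Kothari et al. [18]. We give a direct proof, using their method and the partition of Göös et al. [15].

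**Lemma 4** *Let $n\ge4$ and $1\le r\le n/2$. If $u(a)$ and $w(B)$ take values in $[0,1]$, then $\Phi(uw)\ge-3n^{-r}$.*

We can now state the main result. The polyhedra of a replica are denoted by $P'$ and $R'$.

**Theorem 1** *Let (1) be monotone, let $p$ be a distribution, and let $\varepsilon>0$. There are $\delta>0$ and replicas with arbitrarily large numbers $L$ of scenarios with the following property. For every formulation $Q$ of the replica of size at most $\exp(L^\delta)$, some distribution $p'$ over $p$ satisfies*

$$z_{P'}(p')\ge z_P(p)-\varepsilon,\qquad z_{R'}(p')=z_R(p),\qquad z_Q(p')<z_R(p)+\varepsilon. \tag{3}$$

*Proof* Assume $\varepsilon\le1$, and put $\vartheta=z_R(p)+\varepsilon$. Take the replica of Lemma 1, which we call the *small replica*, and identify its variables with $[n]$, where $n=|V|N$. Each of its scenarios shares a variable with at most $\kappa=k|\Omega|D$ scenarios, itself included. Apply Lemma 3 to a rational optimal solution of (2), with $\gamma=\varepsilon/(8\Gamma(\kappa+1))$. Restrict the resulting family to degree $2r$, where $r=\lfloor N^{\delta_0}/2\rfloor$.

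*Step 1: Restoring feasibility.* For $\xi\in\{0,1\}^n$, put $\hat x_v(\xi)=0$ if some scenario $\sigma$ containing $v$ has $\xi_{I^\sigma}\notin X^\sigma$. Otherwise put $\hat x_v(\xi)=\xi_v$. In a scenario violated by $\xi$, all variables become zero. In any other scenario they can only decrease. Hence $\hat x(\xi)$ is feasible by monotonicity.

Let $J_v$ consist of $v$ and the variables of all scenarios $\sigma$ that contain $v$ and have $X^\sigma\ne\{0,1\}^{I^\sigma}$. Then $\hat x_v$ depends only on $\xi_{J_v}$. The sets $J_\sigma=\bigcup_{v\in I^\sigma}J_v$ have size bounded independently of $N$. Define

$$f_\sigma(\xi)=\varphi^\sigma\big(\hat x(\xi)_{I^\sigma}\big),\qquad f=\sum_\sigma\bar p_\sigma f_\sigma .$$

Suppose a copy $\sigma$ of $\omega$ meets no exceptional scenario. Under $\mu_{J_\sigma}$, the vectors $\hat x(\xi)$ and $\xi$ agree on $I^\sigma$ with probability at least $1-\kappa\gamma$. Therefore

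$$\tilde{\mathbb E}f_\sigma\le\mathbb E_{\lambda^\omega}\varphi^\omega+2\Gamma(\kappa+1)\gamma=\mathbb E_{\lambda^\omega}\varphi^\omega+\varepsilon/4.$$

The other scenarios have total probability at most $\kappa/\sqrt N$ and satisfy $\tilde{\mathbb E}f_\sigma\le\Gamma$. So, for large $N$,

$$\tilde{\mathbb E}f\le\vartheta-\varepsilon/2. \tag{4}$$

*Step 2: The large replica.* Take a variable $(v,a)$ for each $v\in[n]$ and $a\in[M]^{J_v}$. Take a scenario $(\sigma,a)$ for each $\sigma$ and $a\in[M]^{J_\sigma}$. It has the deterministic problem of $\sigma$ and the tuple $((v,a_{J_v}))_{v\in I^\sigma}$. This is a replica of (1) with $N\le L\le N^{O(1)}$.

For $a\in[M]^n$, let $p^a$ give probability $\bar p_\sigma$ to $(\sigma,a_{J_\sigma})$ for each $\sigma$. It lies over $p$, and these scenarios form a copy of the small replica. Restricting points to that copy and applying Lemma 1 gives $z_{P'}(p^a)\ge z_P(p)-\varepsilon$ and $z_{R'}(p^a)\ge z_R(p)$. Repeating an optimal point of $R$ on all copies shows that the latter is an equality.

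For a table $B$, give the variable $(v,a_{J_v})$ the value $\hat x_v(B[a])$. This value depends on $a$ only through $a_{J_v}$. Scenario $(\sigma,a_{J_\sigma})$ then receives $\hat x(B[a])_{I^\sigma}\in X^\sigma$. Choosing optimal recourse everywhere gives a point $\pi^B\in P'$ with

$$g_{p^a}(\pi^B)=f(B[a])\qquad\text{for all }a\text{ and }B.$$

*Step 3: The lower bound.* Suppose $Q$ has size $s$ and $z_Q(p^a)\ge\vartheta$ for every $a$. We use the factorization argument of Yannakakis [24]. Lift each $\pi^B$ to a solution of the system defining $Q$. Let $w_j(B)\ge0$ be its slack in inequality $j$, and put $w_0=1$. Linear programming duality gives $u_j(a)\ge0$ such that

$$f(B[a])-\vartheta=\sum_{j=0}^s u_j(a)\,w_j(B). \tag{5}$$

The left side is at most $2\Gamma$, so $\max u_j\cdot\max w_j\le2\Gamma$. Each term is therefore $2\Gamma$ times a product of the kind in Lemma 4. Applying $\Phi$ to (5) and using (4),

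$$-\varepsilon/2\ \ge\ \tilde{\mathbb E}f-\vartheta\ \ge\ -6\Gamma(s+1)n^{-r}.$$

Hence $s+1\ge\varepsilon n^r/(12\Gamma)$. Since $r=\lfloor N^{\delta_0}/2\rfloor$ and $L\le N^{O(1)}$, we get $s>\exp(L^\delta)$ for some $\delta>0$ and all large $N$. For any smaller formulation, some $p^a$ satisfies (3). □

## 3 Implications of Theorem 1

A *library* is a finite set of deterministic problems whose projections onto $x$ are closed downward, as in Definition 1. An SMIP is *built from* the library if each of its scenarios is one of these problems, placed on any tuple of distinct variables. For $\alpha>0$ and $\beta\in\mathbb R$, a formulation $Q$ has *guarantee* $(\alpha,\beta)$ if

$$z_P(p)\le\alpha\,z_Q(p)+\beta\qquad\text{for every distribution }p.$$

This covers additive gaps, ratios for costs, and ratios for profits written as negative costs.

**Corollary 1** *For every library and every $(\alpha,\beta)$, the following are equivalent.*

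1. *The single-scenario relaxation has guarantee $(\alpha,\beta)$ for every SMIP built from the library.*
2. *For every $\delta>0$, every such SMIP with a sufficiently large number $L$ of scenarios has a formulation of size at most $\exp(L^\delta)$ with guarantee $(\alpha,\beta)$.*

*Proof* The relaxation $R$ has size $O(L)$, so 1 implies 2. If 1 fails, then $z_P(p)-\varepsilon>\alpha(z_R(p)+\varepsilon)+\beta$ for some SMIP, some $p$, and some $\varepsilon>0$. Its replicas are built from the same library, so Theorem 1 shows that 2 fails. □

Example 1 applies this to stochastic facility location. Example 2 shows that Corollary 1 is false for general-integer first-stage variables.

*Remark 1* Maximum cut indicates the limits of Corollary 1. Its single-scenario ratio is $1/2$. For every fixed $\delta>0$, linear programs of size $\exp(n^\delta)$ improve on this ratio [16]. So does a semidefinite program of polynomial size [14].

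*Remark 2* Theorem 1 also covers monotone multi-stage SMIPs whose decisions before the last stage are binary. Let $V$ contain the variables at all non-leaf nodes, and let $S^\omega$ be the deterministic problem along the path to leaf $\omega$. Place each copy of a variable at its original node, and each copy of a leaf under its original parent. The replica is then an SMIP with the same number of stages.

### 3.1 Lower Bounds for Branch-and-Cut

A *branch-and-bound proof* of a bound $\vartheta$ over $Q$ is a binary tree that branches on first-stage variables, without repetition along a path. At each leaf, $g_p\ge\vartheta$ must hold for all points of $Q$ that satisfy the fixings. The tree may depend on $p$.

**Theorem 2** *If (1) is free, then $\delta$ and the replicas in Theorem 1 can be chosen with the following property. For every formulation $Q$ of size at most $\exp(L^\delta)$, some $p'$ over $p$ satisfies (3) and admits no branch-and-bound proof of $z_R(p)+\varepsilon$ over $Q$ with at most $\exp(L^\delta)$ leaves.*

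*Proof* Use the construction in the proof of Theorem 1. Now $J_v=\{v\}$, so the first-stage part of $\pi^B$ is $B$ itself. Suppose $Q$ has size $s$ and every $p^a$ has a proof of $\vartheta$ with at most $s'$ leaves.

Cut each tree at depth $\Delta=\lfloor r/36\rfloor$. For each $a$, this partitions the tables into subcubes $C$. Each subcube is either an original leaf or one of at most $s'$ cut nodes, which fix exactly $\Delta$ entries. Split $f(B[a])-\vartheta=F_1+F_2$ according to these two cases.

If $C$ is an original leaf for $a$, duality gives

$$\mathbf 1_C(B)\big(f(B[a])-\vartheta\big)=\sum_{j=0}^s u_{C,j}(a)\,\mathbf 1_C(B)\,w_j(B),\qquad u_{C,j}(a)\ge0.$$

Put $u_{C,j}(a)=0$ for all other $a$. At most $(2nM+1)^\Delta\le n^{r/2}$ subcubes fix at most $\Delta$ entries. As in Step 3, Lemma 4 gives $\Phi(F_1)\ge-6\Gamma(s+1)n^{-r/2}$.

Now fix $a$ and a cut node $C$. Let $J$ be the set of $v$ for which $C$ fixes $B_{v,a_v}$, and let $b$ list these fixed values. Given $a$ and $B[a]=\xi$, the contribution of $C$ to $F_2$ has expectation

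$$2^{-(\Delta-|J|)}\,\mathbf 1[\xi_J=b]\,\big(f(\xi)-\vartheta\big).$$

Each $f_\sigma-\vartheta$ is at least $-3\Gamma$, and $|J\cup J_\sigma|\le2r$ for large $N$. By property 2 of Lemma 3, the value of $\tilde{\mathbb E}$ on this function is at least $-3\Gamma(1-\gamma/(4k))^\Delta$. Since $a$ is independent of $B[a]$, we may sum over cut nodes and average over $a$ to bound $\Phi(F_2)$. With (4), this gives

$$\varepsilon/2\le6\Gamma(s+1)n^{-r/2}+3\Gamma s'\big(1-\gamma/(4k)\big)^\Delta .$$

Thus $\max\{s,s'\}>\exp(L^\delta)$ for some $\delta>0$ and all large $N$. The last inequality in (3) is the case of a tree with one leaf. □

For $\Omega'\subseteq\Omega$, let $P^{\Omega'}$ be the convex hull of the problem consisting of the scenarios in $\Omega'$.

**Corollary 2** *For large $L$, the conclusion of Theorem 2 holds when $Q$ consists of all valid inequalities for all $P^{\Omega'}$ with $|\Omega'|\le L^{\delta/2}$.*

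*Proof* Each $P^{\Omega'}$ is the convex hull of at most $2^{k|\Omega'|}$ polyhedra with $O(|\Omega'|)$ inequalities each. By disjunctive programming [1], it has a formulation of size $2^{O(|\Omega'|)}$. So $Q$ has size $\exp(O(L^{\delta/2}\log L))$. □

In particular, separating such multi-scenario cuts adaptively does not avoid the lower bound.

### 3.2 Lower Bounds for the Sherali–Adams Hierarchy

For a free SMIP and $d\ge k$, the level-$d$ *Sherali–Adams bound* is the minimum of $\sum_\omega p_\omega\mathbb E_{\mu_{I^\omega}}\varphi^\omega$ over local families of degree $d$.

**Corollary 3** *Let (1) be free, let $p$ be a distribution, and let $\varepsilon>0$. For some $\delta>0$ and arbitrarily large $n$, there is a replica with $n$ first-stage variables, $O(n)$ scenarios, and a distribution over $p$, whose optimal value is at least $z_P(p)-\varepsilon$ and whose level-$\lfloor n^\delta\rfloor$ bound is at most $z_R(p)+\varepsilon$.*

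*Proof* Take the small replica with the distribution $\bar p$, and apply Lemma 1 and (4). □

Every rational-valued function on $\{0,1\}^k$ is some $\varphi^\omega$: let $y$ be the indicator vector of $x$ among the points of the cube. Problem (2) is then the basic linear program of a weighted Boolean CSP, so Corollary 3 strengthens the theorem of [13]. The corollary also holds over any finite alphabet, with (2) requiring equal one-variable marginals. In the free case, the proofs of Lemmas 1 and 3 need only different constants and a uniform symbol in place of the fair coin.

## 4 Conclusion

For a binary first stage and a finite library with monotone feasibility, single-scenario facets give the best worst-case guarantee of any linear formulation of size $\exp(L^{o(1)})$ that does not depend on the probabilities. The result concerns classes that allow scenarios to share variables in any pattern. It does not exclude gains on particular instances or under restricted patterns. Non-monotone feasibility remains open, as does the extension of Theorem 2 to all monotone programs and to general disjunctions.

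## 5 Appendix

**Proof of Lemma 1** Choose $\theta\in(0,1)$ with $2\Gamma k\theta\le\varepsilon/2$. Then choose $\eta>0$ with $2^k\eta<\theta^k$ and $2^k\Gamma\eta\le\varepsilon/2$, and an integer $D>8k|V|/\eta^2$.

Draw independent uniform permutations $\tau_{\omega,e,i}$ of $[N]$ for $\omega\in\Omega$, $e\in[D]$, and $i\in I^\omega$. For $j\in[N]$, scenario $(\omega,e,j)$ uses the variables $(i,\tau_{\omega,e,i}(j))$, $i\in I^\omega$. Property 1 is immediate.

For a binary vector $x$ on $V\times[N]$, let $\nu_i$ be its empirical distribution on the copies of $i$. Fix $x$, $\omega$, and $b\in\{0,1\}^{I^\omega}$. The number of copies $\sigma$ of $\omega$ with $x_{I^\sigma}=b$ has mean $DN\prod_{i\in I^\omega}\nu_i(b_i)$. Expose the at most $kDN$ relevant permutation values one at a time. A transposition changes the count by at most 2, so the martingale differences are bounded by 2. By Azuma's inequality, a deviation greater than $\eta DN$ has probability at most $2\exp(-\eta^2DN/(8k))$. There are at most $2^{|V|N+k}|\Omega|$ triples $(x,\omega,b)$. Hence, with probability tending to one,

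$$\Big|\frac{\#\{\text{copies }\sigma\text{ of }\omega\mid x_{I^\sigma}=b\}}{DN}-\prod_{i\in I^\omega}\nu_i(b_i)\Big|\le\eta\qquad\text{for all }x,\omega,b. \tag{6}$$

The incidence graph has $n_0N$ vertices, where $n_0=|V|+D|\Omega|$. Any $j\le N/2$ specified edges are all present with probability at most $(2/N)^j$. So the expected number of $j$-cycles is at most $(2n_0)^j$. With $c_0=1/(4\log(2n_0))$, the expected number of cycles of length at most $c_0\log N$ is at most $2N^{1/4}$. By Markov's inequality, there are at most $\sqrt N$ such cycles with probability tending to one. Fix an outcome in which this and (6) hold. Deleting one scenario from each short cycle gives property 3.

For property 2, repeating a point of $R$ on all copies gives a point of the replica's relaxation with the same cost. Conversely, by property 1 and convexity, averaging over copies gives a point of $R$ with the same cost. So the two single-scenario bounds agree.

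Finally, let $x$ be a feasible first-stage decision of the replica. Draw $\xi\in\{0,1\}^V$ with independent entries $\xi_i\sim\nu_i$. Put $J=\{i\mid\nu_i(1)\ge\theta\}$, and obtain $\xi'$ from $\xi$ by setting the entries outside $J$ to zero.

For each $\omega$, the vector $\xi$ equals one on $J\cap I^\omega$ with probability at least $\theta^k>2^k\eta$. By (6), some copy $\sigma$ of $\omega$ has $x_{I^\sigma}$ equal to one in these positions. Monotonicity then shows that $\xi'$ is always feasible for (1). Moreover, $\xi$ and $\xi'$ differ on $I^\omega$ with probability at most $k\theta$. Using (6) again,

$$z_P(p)\le\sum_\omega p_\omega\,\mathbb E\,\varphi^\omega(\xi'_{I^\omega})\le\sum_\sigma\bar p_\sigma\varphi^\sigma(x_{I^\sigma})+2\Gamma k\theta+2^k\Gamma\eta .$$

The last two terms sum to at most $\varepsilon$. □

**Proof of Lemma 2** Fix a set $U$ of at most $t$ vertices. Let $H$ consist of $U$ and all shortest paths of length at most $\ell$ between vertices of $U$. These paths are unique, so $|H|\le t^2(\ell+1)$.

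Let $A_j$ count the non-backtracking walks of length $j$ in $H$. For $j\le\ell+1$, the girth assumption makes $A_j$ the 0–1 matrix of pairs at distance $j$ in $H$. Put $K_H(\zeta)=\sum_{j=0}^\ell\zeta^jA_j$. The matrices $K$ and $K_H(\rho)$ agree on $U\times U$, so it suffices to show that $K_H(\rho)$ is positive definite.

Let $\Lambda$ be the diagonal degree matrix of $H$. Extending a walk by one edge gives $A_1^2=A_2+\Lambda$, and $A_jA_1=A_{j+1}+A_{j-1}(\Lambda-I)$ for $j\ge2$. These relations yield a truncated form of the Ihara–Bass identity [3]:

$$K_H(\zeta)\big(I-\zeta A_1+\zeta^2(\Lambda-I)\big)=(1-\zeta^2)I-\zeta^{\ell+1}A_{\ell+1}+\zeta^{\ell+2}A_\ell(\Lambda-I).$$

The matrices $A_{\ell+1}$ and $A_\ell(\Lambda-I)$ are nonnegative and have the same row sums, each at most $|H|$. For $0\le\zeta\le\rho$ we have $2|H|\zeta^{\ell+1}<1-\zeta^2$, so the right side is nonsingular. Thus the symmetric matrix $K_H(\zeta)$ is nonsingular throughout $[0,\rho]$. Since $K_H(0)=I$, continuity of eigenvalues completes the proof. □

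**Proof of Lemma 3** Let $m$ be a common denominator of $(\bar x,\lambda)$. Choose a list $x^\omega(1),\dots,x^\omega(m)$ with empirical distribution $\lambda^\omega$, and a binary list $x_i(1),\dots,x_i(m)$ with mean $\bar x_i$. The marginals agree, so for each $i\in I^\omega$ there is a permutation $\tau_{\omega,i}$ of $[m]$ with

$$x^\omega(j)_i=x_i(\tau_{\omega,i}(j))\qquad\text{for all }j\in[m]. \tag{7}$$

Let $G_0$ be the incidence graph without the exceptional scenarios. Form a graph $G$ with vertices $(u,j)$, for $u$ a vertex of $G_0$ and $j\in[m]$. For each edge $\sigma v$ of $G_0$, where $\sigma$ is a copy of $\omega$ and $v$ is a copy of $i$, join $(\sigma,j)$ to $(v,\tau_{\omega,i}(j))$ for all $j$.

The projection $G\to G_0$ is bijective on neighborhoods, so it preserves non-backtracking walks. A closed non-backtracking walk of positive length contains a cycle. Hence $G$ has girth greater than $c_0\log N$, and $(u,j)$ and $(u,j')$ are at distance greater than $c_0\log N$ whenever $j\ne j'$.

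Consider $m$ independent pairs of standard Gaussians, each pair having correlation $\rho$. The probability that the largest first entry and the largest second entry occur in different pairs tends to zero as $\rho\to1$. Fix $\rho\in(0,1)$ that makes it at most $\gamma/(2k)$. This choice does not depend on $N$. Put

$$\ell=\lfloor\tfrac{c_0}{2}\log N\rfloor-1,\qquad\delta_0=\min\{\tfrac12,\tfrac{c_0}{8}\log\tfrac1\rho\},\qquad d=\lceil N^{\delta_0}\rceil .$$

For large $N$, Lemma 2 applies to $G$ with $t=md$.

For a set $U$ of at most $d$ vertices of $G_0$, draw a centered Gaussian vector $(Z_{u,j})_{u\in U,\,j\in[m]}$ with covariance $K$. Label $u$ by the index $j(u)$ that maximizes $Z_{u,j}$. For each variable $v\in U$ that is a copy of $i$, put $\xi_v=x_i(j(v))$. Then, independently with probability $\gamma/(2k)$, replace $\xi_v$ by a fair coin.

Let $\mu_J$ be the law of $\xi_J$ for any such $U\supseteq J$. It does not depend on $U$, because all the covariances are submatrices of the same matrix $K$. So $(\mu_J)$ is a local family of degree $d$. Conditioning on $Z$ and using the independent replacements gives property 2.

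For property 1, take $U=I^\sigma\cup\{\sigma\}$. By the distance bound above, the variables $Z_{\sigma,j}$ are independent, so $j(\sigma)$ is uniform. For $v\in I^\sigma$, the same bound shows that the pairs $(Z_{\sigma,j},Z_{v,\tau_{\omega,i}(j)})$ are independent, each with correlation $\rho$. Thus, with probability at least $1-\gamma$, no entry is replaced and $j(v)=\tau_{\omega,i}(j(\sigma))$ for all $v\in I^\sigma$. On that event, (7) gives $\xi_{I^\sigma}=x^\omega(j(\sigma))$. The vector $x^\omega(j(\sigma))$ has law $\lambda^\omega$. □

**Proof of Lemma 4** There are at most $(n+1)^{2r}\le n^{3r}$ subsets of $[n]$ of size at most $2r$, and $B[a]$ is uniform. Hence

$$|\Phi(F)|\le n^{3r}\,\mathbb E|F|. \tag{8}$$

The function $u$ is an average of indicators of its level sets, so we may assume $u=\mathbf 1_A$ with $A\subseteq[M]^n$. Write $\operatorname{dens}(A)=|A|/M^n$.

We first partition $A$. While the remaining set $A'$ has density at least $M^{-r/2}$, choose an inclusion-maximal set $I\subseteq[n]$ for which some $\bar a\in[M]^I$ satisfies $\Pr_{a\in A'}[a_I=\bar a]\ge M^{-|I|/2}$. The empty set qualifies, so $I$ exists. Remove the part $A''=\{a\in A'\mid a_I=\bar a\}$.

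Since $M^{-(r+|I|)/2}\le\operatorname{dens}(A'')\le M^{-|I|}$, we have $|I|\le r$. By maximality,

$$\Pr_{a\in A''}[a_U=a']\le M^{-|U|/2}\qquad\text{for all }U\subseteq[n]\setminus I,\ a'\in[M]^U. \tag{9}$$

By (8), the final remainder contributes at least $-n^{3r}M^{-r/2}\ge-n^{-r}$ to $\Phi(uw)$.

Fix a part $A''$. For $b\in\{0,1\}^I$, let $w_b$ be $w$ with the entries $B_{i,\bar a_i}$, $i\in I$, fixed to $b$. Let $m_b=\mathbb Ew_b$. The function

$$F_b(a,B)=\mathbf 1_{A''}(a)\,\mathbf 1[B[a]_I=b]\,w(B)$$

has mean $\operatorname{dens}(A'')2^{-|I|}m_b$. Over all parts, the terms with $m_b<n^{-4r}$ have total mean at most $n^{-4r}$. By (8), they contribute at least $-n^{-r}$.

Now suppose $m_b\ge n^{-4r}$. Expanding $w_b$ in characters gives

$$\bar F_b(\xi)=\operatorname{dens}(A'')\,m_b\,\mathbf 1[\xi_I=b]\Big(1+\sum_{\varnothing\ne U\subseteq[n]\setminus I}\psi_U\,\chi_U(\xi)\Big),$$

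where $\psi_U=m_b^{-1}\,\mathbb E_{a\in A''}\,\hat w_b(\{(i,a_i)\mid i\in U\})$.

The hypercontractive inequality [22, Chapter 9] states that $\sum_Y\zeta^{2|Y|}\hat w_b(Y)^2\le\|w_b\|_{1+\zeta^2}^2$ for $0\le\zeta\le1$. Take $\zeta=1/n$. Since $0\le w_b\le1$ and $m_b^{-1/n^2}\le n^{2/n}\le2$,

$$\Big(\sum_{|Y|=j}\hat w_b(Y)^2\Big)^{1/2}\le n^j\,m_b^{1-1/n^2}\le2n^jm_b .$$

By Cauchy–Schwarz and (9), $|\psi_U|\le2n^{|U|}M^{-|U|/4}=2n^{-3|U|}$. Therefore

$$\sum_{U}|\psi_U|\le1,\qquad\sum_{|U|>r}|\psi_U|\le n^{-2r}.$$

If $|U|\le r$, then $\mu_{I\cup U}$ is a distribution, so $|\tilde{\mathbb E}(\mathbf 1[\xi_I=b]\chi_U)|\le\tilde{\mathbb E}\mathbf 1[\xi_I=b]$. These terms together with the constant term thus contribute a nonnegative amount. If $|U|>r$, the same absolute value is at most 1, because the Fourier coefficients of $\mathbf 1[\xi_I=b]\chi_U$ have absolute sum 1.

It follows that $\Phi(F_b)\ge-\operatorname{dens}(A'')n^{-2r}$. Summing over the at most $2^r$ choices of $b$ and over all parts gives at least $-n^{-r}$. The three contributions together prove the lemma. □

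**Example 1** *(Stochastic facility location)* Fix a rational $\eta\in(0,1)$. One customer can be served by either of two plants:

$$\min\ (1-\eta)(x_1+x_2)-y_1-y_2\quad\text{s.t.}\quad0\le y_j\le x_j,\quad y_1+y_2\le1,\quad x\in\{0,1\}^2 .$$

Take $m$ plants and one equally likely scenario for each pair. This SMIP is free. Setting every variable to $1/2$ gives $z_R(p)\le-\eta$.

Opening a fraction $t$ of the plants serves the customer with probability $2t-t^2+t(1-t)/(m-1)$. Hence $z_P(p)\ge-\eta^2-1/(4(m-1))$. Let $m$ grow and apply Corollary 1 to the library consisting of this one problem. Formulations of size $\exp(L^{o(1)})$ cannot estimate the optimal expected profit within any factor smaller than $1/\eta$.

**Example 2** *(A general-integer first stage)* Let $x\in\{0,1,2\}$ and $x=2y_1+y_2$ with $y\in\{0,1\}^2$. Consider the two problems with costs $y_2$ and $1-y_2$. Every first-stage decision is feasible. If both problems are placed on one variable with equal probabilities, then $z_P(p)=1/2$, whereas $z_R(p)=0$ is attained at $x=1$.

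In any SMIP built from these two problems, add to $R$ the equations $y^\omega=y^{\omega'}$ for scenarios on the same variable. The result is affinely isomorphic to a product of triangles, and its vertices are feasible, so it equals $P$. Thus a formulation of size $O(L)$ is exact although the single-scenario relaxation is not.
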